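# A Short Proof for Consensus Clustering Parameterized by the Average Mirkin Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ partitions of an $m$-element set and an integer $t$, Consensus Clustering asks whether some partition lies within total Mirkin distance $t$ of them. Dörnfelder, Guo, Komusiewicz, and Weller showed that this can be decided in $O(4.24^k\cdot k^3+nm^2)$ time, where $k:=t/n$. We give a short, self-contained proof of their theorem, with $4$ in place of $4.24$. A double counting argument reduces the instance to at most $4k$ elements, and a single branching rule lowers the budget by at least $1/2$ in each of its two cases. One further paragraph shows that the same algorithm runs in $O(2.62^k\cdot k^3+nm^2)$ time.

*Keywords:* median partition, fixed-parameter tractability, bounded search tree, data reduction

## 1. Introduction

In Consensus Clustering, several clusterings of the same data are to be summarized by one. A clustering is a partition of a base set, and its parts are called *clusters*. It *co-clusters* two elements if they share a cluster and *anti-clusters* them otherwise. Two partitions *disagree* on a pair of elements if exactly one of them co-clusters it. The *Mirkin distance* $\operatorname{dist}(C,C')$ counts the unordered pairs on which $C$ and $C'$ disagree.

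> **Consensus Clustering**
> **Input:** Partitions $C_1,\dots,C_n$ of an $m$-element set $S$, not necessarily distinct, and a nonnegative integer $t$.
> **Question:** Does some partition $C$ of $S$ satisfy $\sum_{i=1}^n\operatorname{dist}(C,C_i)\le t$?

The problem is NP-hard [9, 11]. Betzler et al. [2] showed that it is fixed-parameter tractable for the average distance $k:=t/n$ by reducing the base set to $O(k)$ elements, and Komusiewicz [8] improved the constant in this "partial kernelization". The main algorithmic result of Dörnfelder et al. [4, Theorem 1] is the running time $O(4.24^k\cdot k^3+nm^2)$. Their proof imports the partial kernelization and a structural lemma from [2]. It sorts pairs of subsets into three types, uses two branching rules, and solves the leaves in a second phase. The size of the search tree is then bounded by an induction with three cases and an optimization over a real variable.

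We prove this theorem with one reduction rule and one branching rule, and without using any earlier result. Our search tree is binary and branches only at depth at most $2k$, so it has $O(4^k)$ nodes and no recurrence has to be solved. A counting argument of a few lines replaces the partial kernelization.

Several of our tools are known. Viewing the input as weights on pairs is standard [1, 6], as is the majority graph [1]. Conflict triples and the removal of clique components come from Cluster Editing [7]. The closest method is that of Böcker et al. [3] for integer-weighted Cluster Editing. They branch by forbidding or merging an edge of a conflict triple, and they set aside half a unit of cost when a merge creates a pair of weight zero. We use their branching and a fractional form of their bookkeeping.

Their analysis does not apply as it stands, because here the prices of co-clustering and anti-clustering a pair can differ by as little as $1/n$. Our observation is that the *difference* of the two prices does not matter as long as their *sum* is at least one, and that branching can preserve this condition. The same lower bound on the sum has been used for approximation algorithms [10].

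*Preliminaries.* A *weighted instance* consists of a finite set $V$, a rational *budget* $\ell$, and two *prices* $\operatorname{sep}(a,b)\in[0,\infty)$ and $\operatorname{join}(a,b)\in[0,\infty]$ for each unordered pair of distinct elements, such that

$$\operatorname{sep}(a,b)+\operatorname{join}(a,b)\ge 1. \tag{1}$$

A partition of $V$ pays $\operatorname{sep}(a,b)$ for each pair that it anti-clusters and $\operatorname{join}(a,b)$ for each pair that it co-clusters. It is a *solution* if the total, called its *cost*, is at most $\ell$.

The *initial instance* has $V:=S$ and $\ell:=k$. Its prices $\operatorname{sep}(a,b)$ and $\operatorname{join}(a,b)$ are the fractions of input partitions that co-cluster and anti-cluster $\{a,b\}$, respectively. Then (1) holds with equality, and a partition $C$ has cost $\frac1n\sum_i\operatorname{dist}(C,C_i)$. Our task is therefore to decide whether the initial instance has a solution.

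The *majority graph* of a weighted instance has vertex set $V$, and $\{a,b\}$ is an edge exactly if $\operatorname{sep}(a,b)>\operatorname{join}(a,b)$. By (1),

$$\operatorname{sep}\ge 1/2\ \text{ on edges}\qquad\text{and}\qquad\operatorname{join}\ge 1/2\ \text{ on non-edges}. \tag{2}$$

A *clique component* is a connected component that is complete, possibly a single vertex. A *conflict triple* $(a,b,c)$ consists of three distinct elements such that $\{a,b\}$ and $\{b,c\}$ are edges and $\{a,c\}$ is not. Every component that is not complete contains one: take the first three vertices of a shortest path between two nonadjacent vertices.

## 2. A Search Tree Algorithm with One Branching Rule

The idea is to decide, for a conflict triple $(a,b,c)$, whether $a$ and $b$ share a cluster. Separating them costs at least $1/2$. If they stay together, then $c$ is either separated from $b$ or joined with $a$, which also costs at least $1/2$. We can charge this amount at once, without deciding where $c$ goes.

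*Description of the algorithm.* The first rule removes the part of the instance on which the majority graph is already a clustering.

**Reduction Rule 1 (Clique rule).** *Let $Q$ be the union of all clique components, and let $\lambda$ be the sum of $\min\{\operatorname{sep}(a,b),\operatorname{join}(a,b)\}$ over all pairs $\{a,b\}$ that meet $Q$. Delete $Q$ and subtract $\lambda$ from $\ell$.*

The other components are unchanged, so afterwards either $V$ is empty or there is a conflict triple.

**Branching Rule 1 (Conflict rule).** *Given a conflict triple $(a,b,c)$, create two instances.*

- *Case 1 (separate): Subtract $\operatorname{sep}(a,b)$ from $\ell$. Then set $\operatorname{sep}(a,b):=0$ and $\operatorname{join}(a,b):=\infty$.*
- *Case 2 (merge): Subtract $\operatorname{join}(a,b)$ from $\ell$. Replace $a$ and $b$ by a new element $z$, and for every other element $x$ set*
$$\operatorname{sep}(z,x):=\operatorname{sep}(a,x)+\operatorname{sep}(b,x),\qquad \operatorname{join}(z,x):=\operatorname{join}(a,x)+\operatorname{join}(b,x).$$
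*Finally, subtract $1/2$ from each of $\operatorname{sep}(z,c)$, $\operatorname{join}(z,c)$, and $\ell$.*

The algorithm answers "no" if more than $4k$ elements of the initial instance lie outside clique components. Otherwise, it calls the following procedure on the initial instance.

1. Apply the clique rule.
2. If $\ell<0$, return "no". If $\ell\ge0$ and $V=\emptyset$, return "yes".
3. Apply the conflict rule to any conflict triple and recurse on both instances. Return "yes" if at least one of the two calls does, and "no" otherwise.

*Correctness of the algorithm.* We justify the initial test first, and then the two rules.

**Lemma 1.** *If the initial instance has a solution, then at most $4k$ of its elements lie outside clique components.*

*Proof.* A set that is a cluster of more than half of the input partitions is a clique component, since all pairs inside it are edges and all pairs leaving it are non-edges.

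Let $C$ be a solution, and let $x$ lie outside the clique components. The cluster of $C$ containing $x$ is then a cluster of at most half of the input partitions. Hence at least $n/2$ input partitions disagree with $C$ on some pair containing $x$. There are at most $t$ disagreements between $C$ and the input partitions in total, and each involves two elements. The number of such $x$ is thus at most $2t/(n/2)=4k$. □

**Lemma 2.** *A weighted instance has a solution if and only if it has one after the clique rule is applied.*

*Proof.* Every partition pays at least $\lambda$ for the pairs that meet $Q$. Restricting a solution to $V\setminus Q$ therefore gives a solution of the reduced instance.

Conversely, take a solution of the reduced instance and add the clique components as new clusters. A pair that meets $Q$ is then co-clustered exactly if it is an edge, so its smaller price is paid. The cost thus grows by exactly $\lambda$. □

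**Lemma 3.** *The conflict rule creates two weighted instances, each with budget at most $\ell-1/2$. The given instance has a solution if and only if at least one of them does.*

*Proof.* In Case 1, the new prices satisfy (1), and the budget drops by $\operatorname{sep}(a,b)$, which is at least $1/2$ by (2). A partition that anti-clusters $a$ and $b$ becomes cheaper by the same amount, and all other partitions get infinite cost. So the new solutions are exactly the old solutions that anti-cluster $a$ and $b$.

In Case 2, first consider the instance before the final subtraction. Replacing $z$ by $a$ and $b$ is a bijection from its partitions to the old partitions that co-cluster $a$ and $b$. This replacement raises the cost by $\operatorname{join}(a,b)$, which is finite because $\{a,b\}$ is an edge, and which equals the amount taken from the budget. So the new solutions correspond exactly to the old solutions that co-cluster $a$ and $b$.

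At this point, the two prices of every pair containing $z$ sum to at least $2$ by (1). Moreover, (2) gives

$$\operatorname{sep}(z,c)\ge\operatorname{sep}(b,c)\ge 1/2\qquad\text{and}\qquad\operatorname{join}(z,c)\ge\operatorname{join}(a,c)\ge 1/2 .$$

The final subtraction therefore keeps both prices of $\{z,c\}$ nonnegative and preserves (1). Every partition pays exactly one of these two prices. Hence all costs drop by $1/2$ together with the budget, and the set of solutions does not change. □

**Proposition 1.** *The procedure branches only at recursion depth at most $2k$, and the algorithm decides Consensus Clustering.*

*Proof.* The clique rule never raises the budget. By Lemma 3, a call at depth $d$ has budget at most $k-d/2$, so it reaches Step 3 only if $d\le 2k$. The answers in Step 2 are right, because costs are nonnegative and the empty partition has cost zero. By Lemmas 2 and 3 and induction from the leaves, every call returns the right answer. Lemma 1 justifies the initial test. □

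The algorithm also finds a solution when there is one. Its clusters are the clique components deleted on the way to a leaf that returns "yes", with all merged elements expanded.

*Running time analysis.* All finite prices and budgets are multiples of $1/(2n)$ of absolute value $O(k+m^2)$. As in [4], an arithmetic operation on such numbers counts as one step.

**Theorem 1.** *The algorithm decides Consensus Clustering in $O(4^k\cdot k^3+nm^2)$ time, and in particular in $O(4.24^k\cdot k^3+nm^2)$ time.*

*Proof.* Computing the initial prices takes $O(nm^2)$ time. Finding the clique components, performing the initial test, and applying the clique rule for the first time take $O(m^2)$ time. If the algorithm goes on to branch, then at least three and at most $4k$ elements remain, and neither rule increases their number. From then on, each call spends $O(k^3)$ time on finding a conflict triple by trying all triples, and $O(k^2)$ time on applying the rules. By Proposition 1, the calls form a binary tree of depth at most $2k+1$, so there are $O(4^k)$ of them. □

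This completes the proof of the theorem of Dörnfelder et al. The argument ignored the amount $\operatorname{join}(a,b)$ paid in Case 2. Counting it gives the worst-case branching vector $(1,1/2)$, as in the integer-weighted setting of [3].

**Theorem 2.** *The same algorithm runs in $O(2.62^k\cdot k^3+nm^2)$ time.*

*Proof.* Let $\phi:=(1+\sqrt5)/2$. We show by induction from the leaves that, for every real $\kappa\ge-1$, the subtree of a call with budget at most $\kappa$ has at most $\phi^{2\kappa+2}$ leaves. This is clear if the call is a leaf. If it branches on $(a,b,c)$, then $\kappa\ge0$. Put $\alpha:=\min\{\operatorname{sep}(a,b),1\}\in[1/2,1]$. By (1) and nonnegativity, $\operatorname{join}(a,b)\ge1-\alpha$. The two children thus have budgets at most $\kappa-\alpha$ and $\kappa-3/2+\alpha$, and both of these bounds are at least $-1$. By induction, the number of leaves is at most

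$$\phi^{2\kappa+2}\left(\phi^{-2\alpha}+\phi^{2\alpha-3}\right).$$

The factor in parentheses is convex in $\alpha$ and equals $\phi^{-1}+\phi^{-2}=1$ at both ends of $[1/2,1]$, so it is at most $1$. Hence there are $O(\phi^{2k})=O(2.62^k)$ calls, and the time per call is as in Theorem 1. □

## 3. Conclusion

Only Lemma 1 uses the fact that the prices come from partitions. The search tree needs nothing beyond nonnegative prices satisfying (1). It is natural to ask whether the structure of partitions allows a smaller base with an equally short analysis. Also, Firbas and Sorge [5] recently gave a subexponential fixed-parameter algorithm for Cluster Editing, building on new algorithms for 3-SAT. Their branching relies on the parity of integer weights. Can condition (1) take over this role and yield a running time of $2^{o(k)}\cdot\operatorname{poly}(n,m)$ for Consensus Clustering?

## References

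[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5):23:1–23:27, 2008.

[2] N. Betzler, J. Guo, C. Komusiewicz, and R. Niedermeier. Average parameterization and partial kernelization for computing medians. *Journal of Computer and System Sciences*, 77(4):774–789, 2011.

[3] S. Böcker, S. Briesemeister, Q. B. A. Bui, and A. Truss. Going weighted: Parameterized algorithms for cluster editing. *Theoretical Computer Science*, 410(52):5467–5480, 2009.

[4] M. Dörnfelder, J. Guo, C. Komusiewicz, and M. Weller. On the parameterized complexity of consensus clustering. *Theoretical Computer Science*, 542:71–82, 2014.

[5] A. Firbas and M. Sorge. Cluster editing in subexponential fixed-parameter time. arXiv:2611.27956, 2026.

[6] A. Gionis, H. Mannila, and P. Tsaparas. Clustering aggregation. *ACM Transactions on Knowledge Discovery from Data*, 1(1), 2007.

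[7] J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier. Graph-modeled data clustering: Fixed-parameter algorithms for clique generation. *Theory of Computing Systems*, 38:373–392, 2005.

[8] C. Komusiewicz. *Parameterized Algorithmics for Network Analysis: Clustering & Querying*. PhD thesis, Technische Universität Berlin, 2011.

[9] M. Křivánek and J. Morávek. NP-hard problems in hierarchical-tree clustering. *Acta Informatica*, 23(3):311–323, 1986.

[10] G. J. Puleo and O. Milenkovic. Correlation clustering with constrained cluster sizes and extended weights bounds. arXiv:1411.0547, 2014.

[11] Y. Wakabayashi. The complexity of computing medians of relations. *Resenhas*, 3(3):323–350, 1998.
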